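# Boundedness of constraint-wise penalty parameters in Augmented Lagrangian algorithms: the role of the growth factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framework in which Birgin, Castillo and Martínez compared 65 Augmented Lagrangian methods has one penalty parameter for each constraint. That parameter is multiplied by a factor $\gamma>1$ whenever its constraint does not improve enough on its own previous value. We ask whether the parameters remain bounded near a regular solution. Suppose that the Hessian of the perturbation function is positive definite, the subproblems are solved accurately, and the inactive constraints eventually receive null multipliers. If $\gamma\le2$, the parameter of at least one active constraint is bounded and, for almost every Hessian, all the parameters are bounded. For every $\gamma>4$ there are strongly convex quadratic programs, with an open set of Hessians, on which all the parameters tend to infinity from suitable starting points, even with exact subproblem solutions. For $\gamma\ge51$ this happens with four constraints and an open set of starting points. The results apply to 61 of the 65 methods, including Powell-Hestenes-Rockafellar (PHR).

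**Key words:** Nonlinear programming, Augmented Lagrangian methods, penalty parameters, local convergence, Rayleigh quotient.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } g(x)\le0,\ x\in\Omega,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are smooth and $\Omega$ is compact and convex.

Birgin, Castillo and Martínez [5] compared 65 Augmented Lagrangian formulae for (1) within a single model algorithm. In that algorithm each constraint has its own penalty parameter, which is multiplied by $\gamma$ unless the infeasibility and the complementarity error of that same constraint have both decreased by a factor $\tau$. The values tried in [5] were $\gamma=2$, $10$ and $100$. A similar rule for equality constraints is suggested in Chapter 2 of [4], and a constraint-wise test is also used in the solver QPALM [10]. Global convergence of the model algorithm was studied in [5] and, more generally, in [7].

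A principal reason for preferring Augmented Lagrangians to pure penalty methods is that the penalty parameters need not tend to infinity. Their boundedness near regular solutions has been proved for several algorithms [1, 2, 6, 8], and for PHR the local theory needs only second-order sufficiency [9]. In that literature, as in Powell's original method [12], progress is measured against a norm of the whole previous residual or against a prescribed tolerance. The proofs rest on the fact that a large penalty parameter makes the new residual small relative to the norm of the old one.

This argument does not apply to the rule of [5], because one component of the old residual may be very small or have the wrong sign. We do not know of any boundedness theorem, or any analysis of unboundedness, for that rule. So we ask: *do its penalty parameters remain bounded when the iterates converge to a regular solution?*

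The answer involves the Hessian $N$ of the perturbation function. Under the regularity and precision assumptions of Section 2, we prove the following.

- If $N$ is negative definite and convergence is not finite, some parameter is unbounded, for every $\gamma>1$ (Theorem 1). This case is elementary.
- If $N$ is positive definite and $\gamma\le2$, the parameters of the active constraints cannot all diverge. For almost every such $N$, all the parameters are bounded (Theorem 2).
- If $\gamma>4$, both of these conclusions fail, already for strongly convex quadratic programs (Theorem 3).
- If $\gamma\ge51$, they fail with four constraints, for an open set of Hessians and starting points (Theorem 4).

The constants 2 and 4 do not depend on $\tau$ or on the formula, and the first one holds in every dimension and for every condition number. In particular, the guarantee of Theorem 2 holds for the value $\gamma=2$ of [5] and is false for $\gamma=10$ and $\gamma=100$.

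Section 2 states the algorithm and reduces it to a recursion for the constraint values. Sections 3 and 4 deal with small and large growth factors, respectively. Section 5 contains final remarks.

**Notation.** The $i$-th component of $v$ is $[v]_i$, $\|\cdot\|$ is the Euclidean norm, $\|v\|_B^2=v^TBv$, and $\mathbf 1$ is the vector of ones. We write $\mathbb R_+$ and $\mathbb R_{++}$ for the nonnegative and the positive reals. The letter $C$ denotes positive constants that do not depend on the iteration.

## 2 Model algorithm and local recursion

Let $P(y,\rho,\mu)$ be a penalty function and $P'$ its derivative with respect to $y$. The following axiom is assumed throughout.

**Axiom R.** $P'(y,\rho,\mu)=\phi(\rho y,\mu)$, where $\phi:\mathbb R\times\mathbb R_{++}\to\mathbb R_+$ is continuous, nondecreasing in its first argument, and $\phi(0,\mu)=\mu$. For each $\hat\mu>0$ there exists $\kappa(\hat\mu)>0$ such that

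$$\phi(t,\mu)=\mu+\kappa(\hat\mu)\,t\,\big(1+O(|t|+|\mu-\hat\mu|)\big)\quad\text{as }(t,\mu)\to(0,\hat\mu).\tag{2}$$

PHR corresponds to $\phi(t,\mu)=\max\{0,\mu+t\}$. In the notation of [5], the functions $P_1,P_2,P_3$ satisfy the axiom by inspection. For $P_4,\dots,P_8$ the function $\phi$ is, respectively,

$$\max\{0,\mu+\theta'(t)\},\quad \mu\theta'(t),\quad \mu\theta'(\mu t),\quad \mu\theta'(t/\mu),\quad \theta'(t+\tilde y),$$

where $\theta'(\tilde y)=\mu$. Except for $\theta_2$, the function $\theta''$ is positive and Lipschitz near the argument that corresponds to $t=0$. So the axiom covers all the methods of [5] other than $(P_4,\theta_2)$ and the three that use $P_9$.

Define $L(x,\rho,\mu)=f(x)+\sum_{i=1}^mP(g_i(x),[\rho]_i,[\mu]_i)$. The algorithm of [5], with its practical choice of safeguarded multipliers, is as follows.

**Algorithm 1.** The data are $x_0\in\Omega$, $\mu_0,\rho_1\in\mathbb R^m_{++}$, $0<\mu_{\min}<\mu_{\max}$, $\tau\in(0,1)$ and $\gamma>1$. For $k=1,2,\dots$:

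**Step 1.** *Subproblem.* Let $\bar\mu_k$ be the projection of $\mu_{k-1}$ onto $[\mu_{\min},\mu_{\max}]^m$. Compute an approximate minimizer $x_k$ of $L(\cdot,\rho_k,\bar\mu_k)$ on $\Omega$.

**Step 2.** *Multipliers.* Set $[\mu_k]_i=P'(g_i(x_k),[\rho_k]_i,[\bar\mu_k]_i)$ for all $i$.

**Step 3.** *Penalty parameters.* For each $i$, set $[\rho_{k+1}]_i=[\rho_k]_i$ if

$$\max\{0,g_i(x_k)\}\le\tau\max\{0,g_i(x_{k-1})\}\tag{3}$$

and

$$|g_i(x_k)[\mu_k]_i|\le\tau|g_i(x_{k-1})[\mu_{k-1}]_i|.\tag{4}$$

Otherwise, set $[\rho_{k+1}]_i=\gamma[\rho_k]_i$.

We study runs of the algorithm that satisfy three assumptions.

**Assumption 1.** The sequence $(x_k,\mu_k)$ converges to a KKT pair $(x_*,\mu_*)$, where $x_*$ is interior to $\Omega$ and $f,g$ are $C^3$ near $x_*$. The set $A$ of active constraints is nonempty, their gradients are linearly independent, and $\mu_{\min}<[\mu_*]_i<\mu_{\max}$ for $i\in A$. The Hessian of the Lagrangian is positive definite on the subspace orthogonal to the active gradients.

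**Assumption 2.** If $i\notin A$, then $[\mu_k]_i=0$ for all large $k$.

**Assumption 3.** For large $k$, $\|\nabla L(x_k,\rho_k,\bar\mu_k)\|\le\eta_k\|g_A(x_k)\|$, where $\eta_k\ge0$ and $\sum\eta_k<\infty$.

**Remark.** Under Assumption 1, an inactive constraint eventually has $[\mu_k]_i=\phi([\rho_k]_ig_i(x_k),\mu_{\min})$, and this tends to zero. For PHR, Assumption 2 follows except in the borderline case $[\rho_k]_ig_i(x_*)\to-\mu_{\min}$. If $\phi$ is everywhere positive, the same formula forces $[\rho_k]_i\to\infty$ under any updating rule. For those formulae our results concern problems in which all the constraints are active.

By Assumption 2, the inactive constraints eventually pass both tests. We therefore discard them and suppose that $A=\{1,\dots,m\}$.

The *perturbation function* $\psi(u)$ is the optimal value, near $x_*$, of $f(x)$ subject to $g(x)=u$. Define

$$N=\nabla^2\psi(0),\qquad u_k=g(x_k),\qquad r_{k,i}=\kappa([\mu_*]_i)[\rho_k]_i,\qquad R_k=\operatorname{diag}(r_{k,1},\dots,r_{k,m}).$$

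The matrix $N$ is positive definite whenever the Hessian of the Lagrangian is. The next lemma is a version of the classical description of multiplier methods in terms of $\psi$ (see [4, Chapter 2]).

**Lemma 1.** *Under Assumptions 1–3, for large $k$,*

$$R_ku_k=N(u_{k-1}-u_k)+w_k,\qquad \|w_k\|\le C(\eta_k+\eta_{k-1}+\pi_k)\pi_k,\tag{5}$$

*where $\pi_k=\|u_k\|+\|u_{k-1}\|$. If $N$ is positive definite, there exist $q<1$ and symmetric matrices $N_k$ such that, for large $k$, $\|u_k\|_N\le q\|u_{k-1}\|_N$ and*

$$R_ku_k=N_k(u_{k-1}-u_k),\qquad \sum_k\|N_k-N\|<\infty.\tag{6}$$

*Proof.* The map $(x,\mu)\mapsto(\nabla f(x)+\sum_i[\mu]_i\nabla g_i(x),\,g(x))$ has a nonsingular Jacobian at $(x_*,\mu_*)$, so it has a local inverse of class $C^2$. The multiplier component of the inverse at $(0,u)$ is $-\nabla\psi(u)$. The image of $(x_k,\mu_k)$ is $(\nabla L(x_k,\rho_k,\bar\mu_k),u_k)$. Hence

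$$\mu_k=\mu_*-Nu_k+O(\|u_k\|^2+\eta_k\|u_k\|).$$

For large $k$ we have $\bar\mu_k=\mu_{k-1}$. Since $\mu_k-\mu_{k-1}=O(\pi_k)$, the monotonicity of $\phi$ and (2) give $[\rho_k]_i[u_k]_i=O(\pi_k)$. Using (2) again, $\mu_k-\mu_{k-1}=R_ku_k+O(\pi_k^2)$. This proves (5).

Let $N$ be positive definite, and take $b>0$ such that $R_k\succeq R_1\succeq bN$. Multiplying (5) by $u_k^T$ gives

$$(1+b)\|u_k\|_N\le\|u_{k-1}\|_N+o(\pi_k).$$

This yields the contraction. Consequently $\sum\pi_k<\infty$, and $s_k=u_{k-1}-u_k$ satisfies $\pi_k\le C\|s_k\|$. If $s_k=0$, put $N_k=N$. Otherwise, use the symmetric secant correction

$$N_k=N+\frac{w_ks_k^T+s_kw_k^T}{\|s_k\|^2}-\frac{(w_k^Ts_k)\,s_ks_k^T}{\|s_k\|^4}.$$

Then $N_ks_k=Ns_k+w_k$ and $\|N_k-N\|\le C(\eta_k+\eta_{k-1}+\pi_k)$. □

When $\psi$ is strongly concave the constraint values keep changing sign, and (3) treats every change from negative to positive as a failure.

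**Theorem 1.** *Suppose that Assumptions 1–3 hold, $N$ is negative definite, and $u_k\ne0$ for infinitely many $k$. Then some penalty parameter tends to infinity.*

*Proof.* Otherwise (3) and (4) hold for all $i$ and all large $k$. By (4), $\|u_k\|=O(\tau^k)$, and $u_k\neq0$ for all large $k$. By (3), a nonpositive component of $u_k$ remains nonpositive. So, eventually, $[u_k]_i[u_{k-1}]_i\ge0$ for all $i$. Multiplying (5) by $(u_k+u_{k-1})^T$, we obtain

$$0\le\|u_k\|_{-N}^2-\|u_{k-1}\|_{-N}^2+o(\pi_k^2).$$

Thus $\liminf\|u_k\|_{-N}/\|u_{k-1}\|_{-N}\ge1$, which contradicts $\|u_k\|=O(\tau^k)$. □

From now on $N$ is positive definite. For fixed $R$, the linearized iteration matrix $(N+R)^{-1}N$ has positive eigenvalues, so it produces only finitely many changes of sign. However, each increase of a penalty parameter disturbs the iteration and may cause new ones. The question is whether this process can sustain itself.

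## 3 Small growth factors

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $N$ is positive definite and $1<\gamma\le2$.*

(a) *The penalty parameter of at least one active constraint is bounded.*

(b) *There is a set $\mathcal Z$ of symmetric matrices, of Lebesgue measure zero and depending only on $P,\mu_*,\rho_1,\gamma,\tau$, such that all the penalty parameters are bounded if $N\notin\mathcal Z$.*

For fixed parameters, (6) is essentially an inverse iteration, along which the Rayleigh quotient decreases [11]. Raising a parameter increases that quotient. We show that, for $\gamma\le2$, the failure of a test implies a decrease that compensates this increase up to a lower-order term.

*Proof.* All indices $k$ below are large. If some $u_k$ vanishes, so do the following ones, and both tests hold from then on. So we assume that $u_k\ne0$.

*The Rayleigh quotient.* Let $B_k=N_k+R_k$, so that $B_ku_k=N_ku_{k-1}$. Define

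$$\Lambda_k=\frac{\|u_{k-1}\|_{B_k}^2}{\|u_{k-1}\|_{N_k}^2},\qquad\lambda_k=\frac1{\Lambda_k},\qquad\delta_k=u_k-\lambda_ku_{k-1},$$

and put $n_k=\|u_k\|_{N_k}^2$ and $h_k=\|u_k\|_{B_k}^2=u_k^TN_ku_{k-1}$. Expanding the squares,

$$\|\delta_k\|_{B_k}^2=h_k-\lambda_k\|u_{k-1}\|_{N_k}^2,\qquad
\|\delta_k\|_{N_k}^2=n_k-2\lambda_kh_k+\lambda_k^2\|u_{k-1}\|_{N_k}^2.$$

Therefore

$$\Lambda_kn_k=h_k+\|\delta_k\|_{B_k}^2+\Lambda_k\|\delta_k\|_{N_k}^2,\qquad n_k\ge\lambda_kh_k\ge\lambda_k^2\|u_{k-1}\|_{N_k}^2.\tag{7}$$

Let $\mathcal I_k$ be the set of constraints whose parameter is increased at iteration $k$, and let $e_{k,i}=r_{k,i}[u_k]_i^2/n_k$. By (6), $N_k\preceq(1+\omega_k)N_{k+1}$ for a nonnegative summable sequence $\omega_k$. Since $\Lambda_{k+1}=1+\|u_k\|^2_{R_{k+1}}/\|u_k\|^2_{N_{k+1}}$, we obtain from (7)

$$\begin{aligned}\frac{\Lambda_{k+1}}{1+\omega_k}&\le\frac{h_k}{n_k}+(\gamma-1)\sum_{i\in\mathcal I_k}e_{k,i}\\
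&=\Lambda_k+(\gamma-1)\sum_{i\in\mathcal I_k}e_{k,i}-\frac{\|\delta_k\|_{B_k}^2+\Lambda_k\|\delta_k\|_{N_k}^2}{n_k}.\end{aligned}\tag{8}$$

We have $r_{k,i}[u_k]_i^2\le h_k$ and, by Lemma 1, $r_{k,i}|[u_k]_i|\le C\|u_{k-1}\|$. Together with (7), these give

$$e_{k,i}\le\Lambda_k\min\{1,\,C\Lambda_k/r_{k,i}\}.\tag{9}$$

*Proof of (a).* Since $[\mu_k]_i/[\mu_{k-1}]_i\le2$, the failure of either (3) or (4) implies

$$[u_{k-1}]_i[u_k]_i\le\frac2\tau[u_k]_i^2.\tag{10}$$

Hence $[\delta_k]_i^2\ge(1-4\lambda_k/\tau)[u_k]_i^2$ for $i\in\mathcal I_k$. As $B_k\succeq R_k$,

$$\frac{\|\delta_k\|_{B_k}^2}{n_k}\ge\Big(1-\frac{4\lambda_k}\tau\Big)\sum_{i\in\mathcal I_k}e_{k,i}.$$

We insert this in (8) and use $\gamma-1\le1$ and (9):

$$\Lambda_{k+1}\le(1+\omega_k)\Big(\Lambda_k+\frac4\tau\sum_{i\in\mathcal I_k}\min\{1,\,C\Lambda_k/r_{k,i}\}\Big).$$

Let $\bar\Lambda\ge1$ be the maximum of $\Lambda_k$ up to an arbitrary iteration. For fixed $i$, the numbers $r_{k,i}$ with $i\in\mathcal I_k$ form a geometric progression of ratio $\gamma$. So the sum of $\min\{1,C\bar\Lambda/r_{k,i}\}$ over those $k$ is at most $C(1+\log\bar\Lambda)$. Since $\prod(1+\omega_k)<\infty$, it follows that $\bar\Lambda\le C(1+\log\bar\Lambda)$. Therefore $\{\Lambda_k\}$ is bounded. Part (a) follows from $\Lambda_k\ge1+\min_ir_{k,i}/\|N_k\|$.

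*The exceptional set.* Consider the countably many pairs $(F,R_F)$ in which $F$ is a nonempty proper subset of $\{1,\dots,m\}$ and $R_F$ is diagonal, with entries $r_{1,i}\gamma^{j_i}$ for $i\in F$ and nonnegative integers $j_i$. Let $\mathcal Z$ consist of the matrices $N$ for which one of the following holds for some pair:

(i) $R_F^{-1}N_{FF}$ has a multiple eigenvalue, or has the eigenvalue $\tau/(1-\tau)$;

(ii) $N_{iF}w=0$ for some $i\notin F$ and some eigenvector $w$ of $R_F^{-1}N_{FF}$.

For each pair, (i) defines a proper algebraic set of blocks $N_{FF}$. For any other block, (ii) confines one of the rows $N_{iF}$ to finitely many hyperplanes. So $\mathcal Z$ has measure zero.

*Proof of (b).* Since $\{\Lambda_k\}$ is bounded, (9) shows that $\sum_k\sum_{i\in\mathcal I_k}e_{k,i}<\infty$. By (8), $\Lambda_k$ converges to some $\Lambda>1$ and $\|\delta_k\|/\|u_k\|\to0$. Put $\lambda=1/\Lambda$ and $v_k=u_k/\|u_k\|$. Then $\|u_k\|/\|u_{k-1}\|\to\lambda$, $v_k-v_{k-1}\to0$ and, by (6),

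$$R_kv_k=(\Lambda-1)Nv_k+o(1).\tag{11}$$

Let $N\notin\mathcal Z$. Let $F$ be the set of constraints with bounded parameters, and let $R_F$ contain the final values of $r_{k,i}$ for $i\in F$. By (a), $F$ is nonempty. Suppose that some $i$ is not in $F$.

By (11), every limit point $v$ of $\{v_k\}$ vanishes outside $F$, and $v_F$ is an eigenvector of $R_F^{-1}N_{FF}$ with eigenvalue $\lambda/(1-\lambda)$. Take $j\in F$ with $[v]_j\ne0$. Passing to the limit in (4) for constraint $j$ gives $\lambda\le\tau$. Since (i) does not hold, $\lambda<\tau$.

Since (ii) does not hold, $[Nv]_i\ne0$ for every limit point $v$. By (11), $r_{k,i}[v_k]_i$ is bounded away from zero and differs from $r_{k-1,i}[v_{k-1}]_i$ by $o(1)$. Hence

$$0<\frac{[u_k]_i}{[u_{k-1}]_i}=(\lambda+o(1))\frac{r_{k-1,i}}{r_{k,i}}\le\lambda+o(1).$$

So constraint $i$ passes both tests for all large $k$. This contradicts $i\notin F$. □

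**Remark.** For equality constraints with the quadratic penalty, the failure of the test $|[u_k]_i|\le\tau|[u_{k-1}]_i|$ also implies (10). The same proof therefore applies to the constraint-wise rule of [4].

## 4 Large growth factors

Consider the quadratic programs

$$\text{Minimize }\tfrac12x^TQx-\mu_*^Tx\quad\text{subject to } x\le0,\ x\in\Omega=[-1,1]^m,\tag{12}$$

where $Q$ is symmetric positive definite and $\mu_*\in(\mu_{\min},\mu_{\max})^m$. The solution is $x_*=0$, its multiplier vector is $\mu_*$, and $N=Q$.

**Definition.** A run of Algorithm 1 on (12) is *rotating* if the subproblems are solved exactly, $(x_k,\mu_k)\to(0,\mu_*)$, and $[\rho_k]_i$ is increased at iteration $k$ precisely when $m$ divides $i+k$.

A rotating run satisfies Assumptions 1–3, and all its penalty parameters grow like $\gamma^{k/m}$.

**Theorem 3.** *For every $\gamma>4$ there exists $m$ with the following property. For any $P$ satisfying Axiom R and any $\tau$, $\rho_1$ and $\mu_*$, there is a nonempty open set of positive definite matrices $Q$, for each of which some starting pair $(x_0,\mu_0)$ generates a rotating run.*

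**Theorem 4.** *Let $\gamma\ge51$ and $m=4$. For any $P$ satisfying Axiom R and any $\tau$, $\rho_1$ and $\mu_*$, the set of triples $(Q,x_0,\mu_0)$ that generate rotating runs has nonempty interior.*

We first reduce both theorems to an eigenvector problem and then solve that problem.

### 4.1 Waves

In this section the indices of components are taken modulo $m$. Define

$$\beta=\gamma^{1/m},\qquad [Sz]_t=[z]_{t-1},\qquad \Delta=\operatorname{diag}(\beta^{m-1},\dots,\beta,1).$$

**Definition.** A *wave* consists of a symmetric positive definite circulant matrix $W$ and a vector $c=(c_1,\dots,c_m)$ such that

$$SWc=\Delta c,\qquad c_{m-1}<0,\qquad c_t>0\ \text{ for } t\ne m-1.\tag{13}$$

Put $T=\Delta^{-1}SW$, so that $Tc=c$. The wave is *simple* if 1 is an algebraically simple eigenvalue of $T^m$. It is *dominant* if, in addition, all the other eigenvalues of $T$ have modulus less than 1.

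The passage from a wave to a run uses the standard method for linear difference equations with summable perturbations (see [3]).

**Lemma 2.** *If a simple wave exists, the conclusion of Theorem 3 holds for its $\gamma$ and $m$. If a dominant wave exists, the conclusion of Theorem 4 holds for its $\gamma$ and $m$.*

*Proof.* We prescribe the penalty parameters, construct the iterates, and finally verify that Step 3 produces the prescribed parameters.

*The parameters.* For a large number $K\ge2$, let $\hat R_k=K\beta^kS^{-k}\Delta S^k$. This matrix is diagonal. From $k$ to $k+1$, its $i$-th entry is multiplied by $\gamma$ if $m$ divides $i+k$, and is unchanged otherwise. Put $D=(R_1\hat R_1^{-1})^{1/2}$ and prescribe $R_k=D\hat R_kD$. We take $Q=DW'D$, where $W'$ is any symmetric matrix in a small neighborhood of $W$.

*The limiting system.* The matrices $T_k=\Delta^{-1}S^kW'S^{1-k}$ are $m$-periodic and close to $T$. Since the wave is simple, $T_m\cdots T_1$ has a real eigenvalue $\ell^m$, with $\ell$ close to 1, and a corresponding eigenvector close to $c$. So the system $z_k=\ell^{-1}T_kz_{k-1}$ has an $m$-periodic solution $\bar z_k$ close to $c$. Fix $\delta=\frac12\min_t|c_t|$, and shrink the neighborhood so that $\ell\le2$ and $\|\bar z_k-c\|\le\delta/2$.

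Let $X(k,j)$ be the transition matrix of this system. Choose $\vartheta\in(1/\beta,1)$ different from the moduli of the eigenvalues of $T$. Let $\Pi_j$ be the spectral projection of $X(j+m,j)$ for its eigenvalues of modulus less than $\vartheta^m$. Define

$$G(k,j)=\begin{cases}X(k,j)\Pi_j&\text{if }k\ge j,\\ -X(k,j)(I-\Pi_j)&\text{if }k<j.\end{cases}$$

The eigenvalues of $X(j+m,j)$ stay away from the circle of radius $\vartheta^m$. Therefore $\|G(k,j)\|\le C\vartheta^{k-j}$, uniformly for $W'$ near $W$.

*One iteration.* Let $x_{k-1}$ be small and $\mu_{k-1}=\mu_*-Qx_{k-1}$. The Augmented Lagrangian is strongly convex. Its unconstrained minimizer $x_k$ depends continuously on $x_{k-1}$ and satisfies $\mu_k=\mu_*-Qx_k$. By the monotonicity of $\phi$,

$$0\le x_k^T(\mu_k-\mu_{k-1})=x_k^TQ(x_{k-1}-x_k).$$

Thus $\|x_k\|_Q\le\|x_{k-1}\|_Q$, and neither $\Omega$ nor the safeguards interfere. As in Lemma 1, (2) gives

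$$R_kx_k=Q(x_{k-1}-x_k)+w_k,\qquad w_k=O(\|x_{k-1}\|^2),$$

uniformly in $k$ and $W'$. Substitute $Dx_k=a_kS^{-k}z_k$, where $a_0>0$ and $a_k=\ell a_{k-1}/(K\beta^k)$. We obtain

$$z_k=\ell^{-1}T_kz_{k-1}-\frac{\Delta^{-1}S^kW'S^{-k}z_k}{K\beta^k}+\frac{\Delta^{-1}S^kD^{-1}w_k}{\ell a_{k-1}}.$$

For bounded $z_{k-1}$ and fixed $K$, the last term is $O(a_{k-1})$, and $a_{k-1}\le a_0\beta^{1-k}$. Given $\epsilon>0$, choose first $K$ large and then $a_0$ small. The iteration takes the form

$$z_k=\ell^{-1}T_kz_{k-1}+E_k(z_{k-1}),\tag{14}$$

where $E_k$ is continuous and $\|E_k(z)\|\le\epsilon\beta^{-k}$ for $\|z-c\|\le\delta$.

*A solution near $c$.* On the set of sequences $(z_k)_{k\ge0}$ with $\|z_k-c\|\le\delta$, consider the map whose $k$-th component is

$$\bar z_k+\sum_{j\ge1}G(k,j)E_j(z_{j-1}).$$

The sum has norm at most $C\epsilon\sum_j(\vartheta\beta)^{-j}$, which is less than $\delta/2$ for small $\epsilon$. So the map sends the set into itself. In the product topology the set is compact and convex and the map is continuous. By the Schauder-Tychonoff theorem there is a fixed point. It solves (14), because $G(k,j)-\ell^{-1}T_kG(k-1,j)$ equals $I$ for $j=k$ and vanishes otherwise. Take $x_0=a_0D^{-1}z_0$ and $\mu_0=\mu_*-Qx_0$.

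*The tests.* The component $[x_k]_i$ has the sign of $c_{i+k}$, and $|[x_k]_i|/|[x_{k-1}]_i|\le C/K$ with $C$ depending only on $c$. We may assume that $C/K\le\tau/2$ and, since $a_0$ is small, that $[\mu_k]_i/[\mu_{k-1}]_i\le2$. Then (4) always holds, and (3) fails exactly when $[x_{k-1}]_i<0<[x_k]_i$. By (13), this happens exactly when $m$ divides $i+k$. By induction, Step 3 produces the prescribed parameters. Since $a_k\to0$, the run is rotating.

*Dominant waves.* In this case $\|X(k,j)\|\le C$ for $k\ge j$, uniformly for $W'$ near $W$. By induction on (14),

$$\|z_k-\bar z_k\|\le C(\|z_0-\bar z_0\|+\epsilon)\le\delta/2$$

for all $(W',z_0)$ in a neighborhood of $(W,c)$, provided that $\epsilon$ is small. The corresponding pairs $(Q,\mu_0)$, with $\mu_0=\mu_*-a_0QD^{-1}z_0$, fill an open set. The point $x_0$ is used only in the first tests, so any $x_0$ with $\|Dx_0/a_0-c\|<\delta$ is admissible. □

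### 4.2 Waves for every $\gamma>4$

We use a matrix that is almost tridiagonal, with diagonal entries $d$ and off-diagonal entries 1. Positive definiteness is ensured by $d>2$. The wave decays behind the constraint whose parameter was last increased when $\gamma>d+2$. These two inequalities account for the constant 4.

**Lemma 3.** *If $\gamma>4$, a simple wave exists for all sufficiently large $m$.*

*Proof.* Fix $d\in(2,\gamma-2)$ and let

$$W_\nu=dI+S+S^T-\nu\mathbf 1\mathbf 1^T.$$

We solve $SW_\nu c=\lambda\Delta c$ with $\lambda\in[\beta^{-1/2},1]$, and then take $W=W_\nu/\lambda$.

*Reduction to one equation.* For $1\le t\le m-1$, the numbers $p_t=\lambda\beta^{m-t}-1$ are positive. Given $\zeta\in[0,1]$ and $\sigma\in\mathbb R$, define $c_{-1}=-\zeta$, $c_0=1$ and

$$p_tc_t=dc_{t-1}+c_{t-2}-\sigma,\qquad t=1,\dots,m-1.\tag{15}$$

The resulting $c_{m-1}$ is an affine function of $\sigma$ with negative slope. Choose $\sigma=\sigma(\lambda,\zeta)$ so that $c_{m-1}=-\zeta$, and put $c_m=1$. Then $\sigma$ and all the $c_t$ are continuous in $(\lambda,\zeta)$ and affine in $\zeta$.

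If $\nu\,\mathbf 1^Tc=\sigma$, the equations (15) are the first $m-1$ rows of $SW_\nu c=\lambda\Delta c$. The last row is

$$\Phi(\lambda,\zeta)\equiv1-\lambda-d\zeta+c_{m-2}-\sigma=0.$$

*Signs.* We have $\sigma>0$, since otherwise (15) would make $c_1,\dots,c_{m-1}$ positive. Let $s\ge1$ be the first index with $c_s\le0$. Then

$$\sigma\ge dc_{s-1}+c_{s-2}>c_{s-1},$$

where for $s=1$ we use $d-\zeta>1$. By (15), $c_t<0$ for $s<t\le m-1$.

This has two consequences. First, $c_{m-2}<\sigma$ in all cases, so

$$\Phi(1,\zeta)<0\quad\text{and}\quad\Phi(\lambda,1)<0.\tag{16}$$

Second, if $\zeta=0$ then $s=m-1$, that is, $c_1,\dots,c_{m-2}$ are positive.

*Size of $\sigma$ for $\zeta=0$.* Choose $\alpha\in(0,1/2)$ such that $p\equiv\gamma^{1-2\alpha}-1>d+1$, and $q\in(0,1)$ such that $pq^2\ge dq+1$. Let $m$ be large and $j=\lfloor\alpha m\rfloor$. Then $p_t\ge p$ for $t\le j$, and induction on (15) gives $c_t\le q^t$ for $t\le j$. Since $c_j>0$,

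$$\sigma<dq^{j-1}+q^{j-2}.$$

Thus $\sigma(\lambda,0)$ is exponentially small in $m$, uniformly in $\lambda$, whereas $1-\beta^{-1/2}$ is of order $1/m$.

*Existence.* For every sufficiently large $m$, at $\zeta=0$ and for all $\lambda\in[\beta^{-1/2},1]$, we therefore have

$$c_1,\dots,c_{m-2}>0,\qquad\mathbf 1^Tc>1,\qquad m\sigma<d-2,\qquad\Phi(\beta^{-1/2},\zeta)>0.$$

Fix such an $m$. By compactness, these inequalities persist for all small $\zeta>0$. For each such $\zeta$, (16) gives a root $\lambda$ of $\Phi(\cdot,\zeta)$. With $\nu=\sigma/\mathbf 1^Tc$ we have $W_\nu\succeq(d-2-m\sigma)I\succ0$. So $(W_\nu/\lambda,c)$ is a wave.

*Simplicity.* By (16), the affine function $\Phi(\lambda,\cdot)$ is not identically zero. Hence different values of $\zeta$ give different values of $\lambda$. It suffices to show that only finitely many $\lambda$ can give a wave that is not simple.

Since $\nu$ multiplies a matrix of rank one,

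$$\det(\xi I-\Delta^{-1}SW_\nu)=\chi_0(\xi)+\nu\chi_1(\xi),$$

where $\chi_0$ and $\chi_1$ do not depend on $\nu$. The polynomial $\chi_0$ is monic of degree $m$. The polynomial $\chi_1$ has degree $m-1$ and leading coefficient $\operatorname{tr}\Delta^{-1}$.

If the wave is not simple, either $\lambda$ is a multiple root of $\chi_0+\nu\chi_1$, or $\omega\lambda$ is also a root for some $m$-th root of unity $\omega\ne1$. Then $\lambda$ is a zero of one of the polynomials

$$\chi_0(\xi)\chi_1'(\xi)-\chi_0'(\xi)\chi_1(\xi),\qquad\chi_0(\xi)\chi_1(\omega\xi)-\chi_0(\omega\xi)\chi_1(\xi).$$

Their leading coefficients are $-\operatorname{tr}\Delta^{-1}$ and $(\omega^{m-1}-\omega^m)\operatorname{tr}\Delta^{-1}$, which are nonzero. So they have finitely many zeros. □

Theorem 3 follows from Lemmas 2 and 3.

### 4.3 A dominant wave with four constraints

**Lemma 4.** *If $\gamma\ge51$, a dominant wave exists for $m=4$.*

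*Proof.* Put $r=\gamma^{-1/4}$. Since $(8/3)^4<51$, we have $r<3/8$. We list components in the order $0,1,2,3$, so that $\Delta^{-1}=\operatorname{diag}(1,r^3,r^2,r)$. For $q\in[1,7/5]$ and small $s>0$, let

$$c=\big(1,\ r^3(q+1+2s),\ r^2q,\ -rs\big).$$

This vector has the signs required in (13). The equation $SWc=\Delta c$ reads

$$Wc=(q+1+2s,\ q,\ -s,\ 1).$$

A symmetric circulant matrix of order 4 is determined by three eigenvalues: $b_0$ on $(1,1,1,1)$, $b_2$ on $(1,-1,1,-1)$, and $b_1$ on the plane spanned by $(1,0,-1,0)$ and $(0,1,0,-1)$. Taking scalar products with these four vectors, the equation holds if and only if

$$b_0=\frac{2q+2+s}{c_0+c_1+c_2+c_3},\qquad b_2=\frac{s}{c_0-c_1+c_2-c_3},\qquad b_1=\frac{q+1+3s}{1-r^2q},$$

and

$$(q-1)(1-r^2q)=(q+1+3s)\big(r^3(q+1+2s)+rs\big).\tag{17}$$

At $q=1$ the left-hand side of (17) is the smaller one. At $q=7/5$ and $s=0$, the left-hand side exceeds $0.32$ and the right-hand side is less than $0.31$. So, for small $s>0$, (17) has a root $q\in(1,7/5)$. The three eigenvalues are then positive, and we have a wave.

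Let $s\to0$ along a sequence on which $q$ converges. In the limit, $b_2=0$, $0<b_0\le4.8$ and $0<b_1<3$. The limiting matrix $T$ has the eigenvalues $1$ and $0$, and two more eigenvalues $\xi_1,\xi_2$.

The circulant matrix $SW$ has eigenvalues $b_0$, $\pm\mathrm i b_1$ and $0$. Hence each of its diagonal entries equals $b_0/4$, and each of its principal minors of order 3 equals $b_0b_1^2/4$. Let $\Sigma=1+r+r^2+r^3<1.57$. Computing the trace of $T=\Delta^{-1}SW$ and the sum of its principal minors of order 3, we obtain

$$\xi_1+\xi_2=\frac{b_0\Sigma}4-1\in(-1,\,0.89),\qquad\xi_1\xi_2=\frac{b_0b_1^2r^3\Sigma}4\in(0,\,0.9).$$

Thus $0<\xi_1\xi_2<1$ and $|\xi_1+\xi_2|<1+\xi_1\xi_2$, which place both roots in the open unit disc. By continuity of the spectrum, the wave is dominant for sufficiently small $s>0$ in the sequence. □

Theorem 4 follows from Lemmas 2 and 4.

## 5 Conclusions

When progress is measured against a norm of the previous residual, the usual boundedness theorems hold for every $\gamma>1$. When each constraint is compared with its own past, the size of $\gamma$ matters even for strongly convex quadratic programs. Under our assumptions, doubling keeps the parameters bounded for almost every positive definite $N$. Any factor greater than 4 allows a cycle in which the parameters are increased one after another forever.

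The results have the following limitations.

1. We do not decide the range $2<\gamma\le4$, and we do not claim that either endpoint is sharp.

2. For $4<\gamma<51$, which includes $\gamma=10$, the Hessians in Theorem 3 form an open set but the starting multipliers are specially chosen. We do not know whether divergence occurs for an open set of starting points when $\gamma=10$.

3. We have not treated indefinite or singular $N$. For $N\in\mathcal Z$, only part (a) of Theorem 2 is asserted.

4. The results are asymptotic. In the rotating runs constructed above, $\log\|x_k\|=-k^2(\log\gamma)/(2m)+O(k)$, so a code with a fixed tolerance stops after a limited number of increases. The examples show that no general boundedness theorem can hold for large $\gamma$. They do not contradict the numerical findings of [5].
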